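# GMRES, Frobenius pseudospectra, and spectral sets for deterministic matrices with Ginibre noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES for $A_N+\sigma G_N$ as $N\to\infty$. Here $A_N$ is any norm-bounded sequence of deterministic matrices, $G_N$ is a complex Ginibre matrix, and $\sigma>0$ is fixed. We prove a dimension-free spectral set inequality involving only the singular values of $z-A_N$, with a constant that cannot be improved in general. Suppose further that $A_N$ converges in $*$-distribution, and that the outer boundary of its limiting Frobenius pseudospectrum is an analytic Jordan curve, with the origin outside, on which the resolvents of $A_N$ stay bounded. We then find the asymptotics of the step $k$ residual, with $N\to\infty$ first and $k\to\infty$ second. They are $C\rho^k$ for a uniformly random right-hand side and $C'\sqrt k\,\rho^k$ for both worst-case and ideal GMRES. The numbers $\rho$, $C$ and $C'$ are explicit.

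**Key words.** GMRES, random matrices, pseudospectrum, spectral sets, free probability

**AMS subject classifications.** 65F10, 60B20, 47A25, 46L54

## 1. Introduction

GMRES is a standard method for non-Hermitian linear systems $Ax=b$. Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. The residual at step $k$ satisfies
$$\|r^{(k)}\|=\min_{p\in\mathcal P_k}\|p(A)b\|.$$
Removing the dependence on $b$ leads to the *worst-case* and *ideal* GMRES values
$$\phi_k(A):=\max_{\|b\|=1}\min_{p\in\mathcal P_k}\|p(A)b\|\ \le\ \Phi_k(A):=\min_{p\in\mathcal P_k}\|p(A)\|.$$
The inequality can be strict [10].

The eigenvalues of a non-normal matrix do not determine its residuals [11], so one works with larger sets. For a compact set $\Omega$ with the spectrum in its interior, let $C(\Omega,A)$ be the best constant in $\|f(A)\|\le C\|f\|_\Omega$, over all $f$ continuous on $\Omega$ and analytic inside. For the numerical range this constant is now known to be at most $2$; see [16]. If $\Omega$ contains the pseudospectrum $\Lambda_\epsilon(A):=\{z:\|(z-A)^{-1}\|\ge1/\epsilon\}$, then Cauchy's formula gives [24]
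$$C(\Omega,A)\le\frac{\operatorname{len}(\partial\Omega)}{2\pi\epsilon}.\tag{1.1}$$
Both approaches give upper bounds, which may be far above the true residual.

Chen, Greenbaum and Trogdon [6] tested these tools on $I+\sigma G_N$, with $G_N$ a Ginibre matrix and $\sigma<1$. For an independent right-hand side they found the limiting residual, which is asymptotic to $\sqrt{1-\sigma^2}\,\sigma^k$. For an arbitrary right-hand side they obtained the bound $2(\sqrt2\sigma)^k$ and a pseudospectral bound of order $k^{3/2}\sigma^k$. Their analysis uses the symmetries of this particular ensemble.

Here we replace the identity by an arbitrary bounded matrix, which may be highly non-normal. We ask which set governs GMRES once noise is added, and how much an adversarial right-hand side can cost. The relevant set is the pseudospectrum of the unperturbed matrix in the normalized Frobenius norm. When this set is regular, we determine the residuals up to a factor $1+o(1)$, and the adversary gains an explicit multiple of $\sqrt k$.

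Frobenius pseudospectra were considered in [12], and their role in locating the *eigenvalues* of a noisy matrix is known [5, 25]. Our concern is with norms of functions of the matrix. Earlier bounds for perturbed GMRES use either the norm of the perturbation [22] or eigenvector condition numbers that grow with $N$ [4, 20]. For the circular operator and other $R$-diagonal operators, which are rotationally symmetric, the factor $\sqrt k$ in norms of powers is known [14, 19], as is the growth of the resolvent [13].

## 2. Preliminaries

### 2.1. Notation

We write $R(z,A)=(z-A)^{-1}$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The singular values of $A$ are $s_i(A)$, and $\|f\|_\Omega=\sup_\Omega|f|$. Inner products are linear in the first argument, and $dm=d\theta/2\pi$ on circles centered at the origin.

For a compact set $\Omega$, let $g_\Omega$ be the Green function of the unbounded component of its complement, with pole at infinity. We call $\Omega$ *regular* if it is a finite union of disjoint closed Jordan regions with analytic boundaries. Harmonic measure at infinity is then $|\nabla g_\Omega|\,|dz|/2\pi$, and we set
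$$\operatorname{rad}(\Omega):=\max_{\partial\Omega}|\nabla g_\Omega|^{-1}.$$
This is at least $\operatorname{len}(\partial\Omega)/2\pi$. For a disk, both numbers equal the radius.

### 2.2. Convergence of matrix sequences

Bounded sequences of operators, modulo those tending to zero in norm, form a $C^*$-algebra. The class $[X_N]$ has norm $\limsup\|X_N\|$. A closed set misses its spectrum exactly when the resolvents of $X_N$ are uniformly bounded on that set for all large $N$.

A bounded sequence $A_N$ *converges in $*$-distribution* if $\operatorname{tr}q(A_N,A_N^*)$ converges for every noncommutative polynomial $q$. Every bounded sequence has such a subsequence. The limits define a tracial state $\tau$ on the unital $C^*$-algebra $\mathcal A$ generated by $a=[A_N]$. The convergence is *strong* if, in addition, $\|q(A_N,A_N^*)\|$ always tends to the norm of $q(a,a^*)$ acting on $L^2(\tau)$.

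## 3. GMRES on noisy systems

Let $G_N$ have independent complex Gaussian entries with mean zero and variance $1/N$. Throughout, $\sigma>0$ is fixed, $A_N$ is deterministic with $\sup_N\|A_N\|<\infty$, and
$$M_N:=A_N+\sigma G_N.$$
For an $N\times N$ matrix $A$ define
$$\Sigma_\sigma(A):=\Big\{z:\ \tfrac{\sigma^2}{N}\|R(z,A)\|_F^2\ge1\Big\},$$
$$\Lambda_{\epsilon,\sigma}(A):=\Lambda_\epsilon(A)\cup\Big\{z\notin\Lambda_\epsilon(A):\ \frac{\sigma^2}{N}\sum_{i=1}^N\frac1{s_i(z-A)^2-\epsilon^2}\ge1\Big\}.$$
Both sets are understood to contain the eigenvalues. The first is the *Frobenius pseudospectrum*. The second interpolates between it ($\epsilon=0$) and the usual pseudospectrum ($\sigma=0$).

Our first result, proved in Section 5, is an analogue of (1.1) in the presence of noise. It needs no convergence assumption on $A_N$.

**Theorem 3.1.** *Let $\epsilon>0$, and let $\Omega$ be a regular set containing $\Lambda_{\epsilon,\sigma}(A_N)$ for all large $N$. Almost surely, the spectrum of $M_N$ is eventually in the interior of $\Omega$, and*
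$$\limsup_{N\to\infty}C(\Omega,M_N)\le\frac{\operatorname{rad}(\Omega)}{\epsilon}.$$

Note that $\Lambda_{\epsilon,\sigma}(A)\subset\Lambda_{\sqrt{\epsilon^2+\sigma^2}}(A)$. So a regular set containing $\Lambda_\delta(A_N)$ has limiting constant at most $\operatorname{rad}(\Omega)/\sqrt{\delta^2-\sigma^2}$ for every $\sigma<\delta$. A norm perturbation argument would have $\delta-2\sigma$ in the denominator.

The constant cannot be lowered in general. For $A_N=0$, $\sigma=1$ and the disk $|z|\le r$, the bound is $r/\sqrt{r^2-1}$. Since $\|G_N^k\|^2\to(k+1)^{k+1}/k^k$ [17, 19], it is attained by $z^k$ when $r^2=1+1/k$. As a by-product, let $r\uparrow\sqrt2$, the limiting radius of the numerical range of $G_N$ [7]. This shows that the numerical range is asymptotically $\sqrt2$-spectral, as the experiments in [6] suggested.

**Corollary 3.2.** *Let $\epsilon>0$, and let $\Omega$ be a regular set containing $\Lambda_\epsilon(A_N)\cup\Sigma_\sigma(A_N)$ for all large $N$. Almost surely, for every $k\ge1$,*
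$$\limsup_{N\to\infty}\ \sup_{\deg p\le k}\frac{\|p(M_N)\|}{\|p\|_\Omega}\le\frac{C_\Omega}{\epsilon}\sqrt{e(k+1)}.$$
*Here $C_\Omega$ depends only on $\Omega$. One can take $C_\Omega=\operatorname{rad}(\Omega)$ if $\Omega$ is connected.*

For exact results, suppose that $A_N$ converges in $*$-distribution. The spectrum of $a=[A_N]$ is
$$\Lambda_*:=\{z:\limsup_N\|R(z,A_N)\|=\infty\}.$$
Outside $\Lambda_*$ the limits
$$u(z):=\lim_N\frac{\sigma^2}N\sum_i s_i(z-A_N)^{-2},\qquad v(z)^2:=\lim_N\frac{\sigma^2}N\sum_i s_i(z-A_N)^{-4}$$
exist. The limiting Frobenius pseudospectrum is the compact set $\Sigma:=\Lambda_*\cup\{u\ge1\}$. Let $D$ be the unbounded component of its complement, and put $\Gamma=\partial D$ and $g=g_\Sigma$. Define
$$\rho:=\lim_{k\to\infty}\min_{p\in\mathcal P_k}\|p\|_\Sigma^{1/k},\qquad \phi_k^-:=\liminf_N\phi_k(M_N),\qquad\phi_k^+:=\limsup_N\Phi_k(M_N).$$
Classically, $\rho=e^{-g(0)}$ if $0\in D$, and $\rho=1$ otherwise [9].

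**Theorem 3.3.** *Let $A_N$ converge in $*$-distribution. Suppose that the convergence is strong or that $\Gamma\cap\Lambda_*=\emptyset$. Then, almost surely,*
$$\min_{p\in\mathcal P_k}\|p\|_\Sigma\le\phi_k^-\le\phi_k^+\quad\text{for all }k,\qquad\lim_{k\to\infty}(\phi_k^\pm)^{1/k}=\rho.$$
*If the convergence is strong, then $\phi_k^-=\phi_k^+$ for every $k$.*

The condition $\Gamma\cap\Lambda_*=\emptyset$ holds, for every $\sigma>0$, for banded Toeplitz matrices with a fixed symbol $f$. Indeed, in the unbounded component outside the symbol curve the resolvents stay bounded [24], and $u(z)=\sigma^2\int|z-f|^{-2}dm$ blows up at that curve.

Theorem 3.3 identifies the rate by a soft argument. Our main result determines the prefactor as well. For a positive function $F$ on $\Gamma$, write
$$\mathcal G(F):=\exp\int_\Gamma\log F\,d\omega_0,$$
where $\omega_0$ is the harmonic measure of $D$ at the origin.

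**Theorem 3.4.** *Let $A_N$ converge in $*$-distribution. Suppose that $\Gamma$ is an analytic Jordan curve, that $\Gamma\cap\Lambda_*=\emptyset$, and that $0\in D$. Then $\nabla u\ne0$ on $\Gamma$. Define positive weights on $\Gamma$ by*
$$V^2:=\frac{2}{\sigma^2|\nabla u|\,|\nabla g|},\qquad W^2:=\frac{8v^2|\nabla g|}{|\nabla u|^3}.$$
*The following hold almost surely.*

*(a) Let $b_N$ be uniform on the unit sphere and independent of $G_N$. The residual norms for $M_Nx=b_N$ converge for each $k$, and*
$$\lim_{N\to\infty}\|r_N^{(k)}\|\sim\sqrt{1-\rho^2}\;\mathcal G(V)\,\rho^k\qquad(k\to\infty).$$

*(b) Worst-case and ideal GMRES satisfy*
$$\phi_k^-\sim\phi_k^+\sim\sqrt{ek}\;\mathcal G(W)\,\rho^k\qquad(k\to\infty).$$

**Example 3.5.** Let $A_N=I+\alpha J_N$, where $J_N$ is a nilpotent Jordan block, $\alpha\ge0$ and $\alpha^2+\sigma^2<1$. Then $\Lambda_*=\{|z-1|\le\alpha\}$. For $t=|z-1|>\alpha$,
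$$u=\frac{\sigma^2}{t^2-\alpha^2},\qquad v^2=\frac{\sigma^2(t^2+\alpha^2)}{(t^2-\alpha^2)^3}.$$
Hence $\rho=\sqrt{\alpha^2+\sigma^2}$, and the two asymptotic formulas become
$$\sqrt{1-\rho^2}\,\rho^k\qquad\text{and}\qquad\sqrt{ek\,(1-\alpha^4/\rho^4)}\;\rho^k.$$
At $\alpha=0$ the first agrees with [6].

All of these results take $N\to\infty$ first. We make no claim about noise levels that shrink with $N$.

## 4. Free models

Let $\mathcal A$ be a unital $C^*$-algebra with a tracial state $\tau$, and let $a\in\mathcal A$. A *model* is a representation of $\mathcal A$ on a Hilbert space $\mathcal H$, together with operators $\ell_1,\ell_2$ satisfying
$$\ell_i^*x\ell_j=\delta_{ij}\tau(x)\qquad(x\in\mathcal A).\tag{4.1}$$
We put $c=\ell_1+\ell_2^*$ and $T=a+\sigma c$.

In the *Fock model*,
$$\mathcal H=\bigoplus_{n\ge0}L^2(\tau)\otimes(\mathbb C^2\otimes L^2(\tau))^{\otimes n}.$$
Here $\mathcal A$ acts on the first factor and $\ell_i\xi=1\otimes e_i\otimes\xi$. We call the $n$th summand level $n$, and write $\mathbf 1$ for the unit of $\mathcal A$ in level zero.

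We use the following known facts. The last three are stated in their sources for GUE matrices, and they apply because $G_N=(X_N+iY_N)/\sqrt2$ with independent GUE matrices $X_N,Y_N$. Below, $q$ ranges over $*$-polynomials.

* **(F1)** In the Fock model, $c$ is a standard circular element free from $\mathcal A$. The vector $\mathbf 1$ is a cyclic trace vector, hence separating, for the $C^*$-algebra they generate [18, 21].
* **(F2)** If $A_N$ converges in $*$-distribution, then almost surely $\operatorname{tr}q(A_N,G_N)\to\langle q(a,c)\mathbf 1,\mathbf 1\rangle$ [3, Section 5.4].
* **(F3)** For any bounded sequence $A_N$, almost surely $\limsup\big(\|q(A_N,G_N)\|-\|q(A_N,c)\|\big)\le0$. The second norm is taken in the Fock model of $(\mathbb C^{N\times N},\operatorname{tr})$ [8].
* **(F4)** If $A_N$ converges strongly, then almost surely $\|q(A_N,G_N)\|\to\|q(a,c)\|$ in the Fock model of $(\mathcal A,\tau)$ [17].

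By density, each of (F2)–(F4) holds simultaneously for all $q$.

Let $T_N=A_N+\sigma c$ be the operator in the model used in (F3), and set $T^+=[T_N]$. If $A_N$ converges in $*$-distribution, then (4.1) passes to the quotient algebra. Representing that algebra faithfully makes $T^+$ the operator of a model of $(\mathcal A,\tau)$. Let $T^-$ be the operator of the Fock model of $(\mathcal A,\tau)$.

**Lemma 4.1.** *If $A_N$ converges in $*$-distribution, then almost surely*
$$\Phi_k(T^-)\le\phi_k^-\le\phi_k^+\le\Phi_k(T^+)\quad\text{for all }k.$$
*If the convergence is strong, $T^+$ can be replaced by $T^-$.*

The proof is in Section 8.1.

In any model, for $z\notin\operatorname{spec}(a)$, put
$$R=R(z,a),\qquad L=\sigma R\ell_1,\qquad K=\sigma\ell_2^*R,\qquad\kappa(z,z')=\sigma^2\tau\big(R(z')^*R(z)\big).$$
Put also $u(z)=\kappa(z,z)$ and $\Sigma=\operatorname{spec}(a)\cup\{u\ge1\}$, in agreement with Section 3. By (4.1),
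$$L(z')^*L(z)=K(z)K(z')^*=\kappa(z,z'),\qquad KxL=0\quad(x\in\mathcal A).\tag{4.2}$$
In particular $\|L\|=\|K\|=\sqrt u$, and $z-T=(1-K)(z-a)(1-L)$. Thus $\operatorname{spec}(T)\subset\Sigma$, and
$$R(z,T)=(1-L)^{-1}R\,(1-K)^{-1}\qquad(z\notin\Sigma).\tag{4.3}$$

## 5. Resolvent bounds and spectral sets

The bound (1.1) allows a different pair of extremal vectors at each point of the contour. We fix the vectors first and dominate the resulting matrix element by a harmonic function. For $s\ge0$ with $s\|R\|<1$, define
$$u(z,s):=\sigma^2\tau\big(R^*R(1-s^2R^*R)^{-1}\big).$$
For a matrix and $s=\epsilon$, this is the sum in the definition of $\Lambda_{\epsilon,\sigma}$.

**Lemma 5.1.** *In any model, let $x,y$ be unit vectors. There is a positive harmonic function $h$ on $(\mathbb C\cup\{\infty\})\setminus\Sigma$, with $h(\infty)=1$ and $h\le2/(1-\sqrt u)$, such that*
$$s\,|\langle R(z,T)x,y\rangle|\le h(z)\qquad\text{whenever }z\notin\Sigma,\ \ s\|R\|<1,\ \ u(z,s)\le1.$$

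*Proof.* The functions $K$ and $L$ are analytic in $z$ and vanish at infinity. Hence
$$h:=\tfrac12\operatorname{Re}\Big(\langle(1+K)(1-K)^{-1}x,x\rangle+\langle(1+L)(1-L)^{-1}y,y\rangle\Big)$$
is harmonic, equals $1$ at infinity, and obeys the stated upper bound. With $X=(1-K)^{-1}x$ and $Y=(1-L^*)^{-1}y$, we have
$$2h=\|X\|^2-\|KX\|^2+\|Y\|^2-\|L^*Y\|^2>0,\qquad\langle R(z,T)x,y\rangle=\langle RX,Y\rangle.$$

We now use a Schur complement, in the spirit of Lehner [15]. Let
$$\mathbf M=\begin{pmatrix}1&-sR^*\\-sR&1\end{pmatrix}>0,\qquad\mathbf S=\begin{pmatrix}K^*&0\\0&L\end{pmatrix}.$$
The entries of $\mathbf M^{-1}$ lie in $\mathcal A$, and its diagonal entries are $(1-s^2R^*R)^{-1}$ and $(1-s^2RR^*)^{-1}$. By (4.1), $\mathbf S^*\mathbf M^{-1}\mathbf S=u(z,s)I\le I$. Equivalently, $\mathbf S\mathbf S^*\le\mathbf M$. Applying this to $(X,e^{i\theta}Y)$ with a suitable $\theta$ gives
$$\|KX\|^2+\|L^*Y\|^2\le\|X\|^2+\|Y\|^2-2s|\langle RX,Y\rangle|.\qquad\square$$

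*Proof of Theorem 3.1.* Let $E$ be the closure of the complement of $\Omega$, and work first in the model of $T_N$. On $E$ we have $\|R\|\le1/\epsilon$, and $u(z,s)\le1$ for all $s<\epsilon$. Moreover,
$$u(z)\le\big(1-s^2/\|z-A_N\|^2\big)\,u(z,s),$$
and $u(z)\to0$ at infinity uniformly in $N$. So $u$ is bounded on $E$ by a constant less than $1$, independent of $N$. By (4.3), the resolvents of $T_N$ are uniformly bounded on $E$. Thus $\operatorname{spec}(T^+)$ is in the interior of $\Omega$.

If $\|f\|_\Omega\le1$ and $x,y$ are unit vectors, Lemma 5.1 with $s\uparrow\epsilon$ gives
$$|\langle f(T_N)x,y\rangle|\le\frac1\epsilon\int_{\partial\Omega}h\,\frac{|dz|}{2\pi}\le\frac{\operatorname{rad}(\Omega)}\epsilon\int_{\partial\Omega}h\,|\nabla g_\Omega|\frac{|dz|}{2\pi}=\frac{\operatorname{rad}(\Omega)}\epsilon.$$
The same bound therefore holds for $\|f(T^+)\|$.

By (F3), almost surely $T^+\mapsto[M_N]$ extends to a unital $*$-homomorphism. Choose a contour in the interior of $\Omega$ that surrounds $\operatorname{spec}(T^+)$. The resolvents of $M_N$ are then eventually uniformly bounded on and outside this contour. This proves the claim about the spectrum.

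Finally, let $\|f_N\|_\Omega\le1$. By Montel's theorem, every subsequence has a further subsequence along which $f_N\to f$ locally uniformly in the interior. Along it, $\|f_N(M_N)-f(M_N)\|\to0$. Hence, along it,
$$\limsup\|f_N(M_N)\|\le\|f([M_N])\|\le\|f(T^+)\|=\lim\|f_N(T^+)\|\le\operatorname{rad}(\Omega)/\epsilon.\qquad\square$$

*Proof of Corollary 3.2.* For any matrix norm, $\log\|R(z,A_N)\|+g_\Omega(z)$ is subharmonic outside $\Omega$ and bounded at infinity. The maximum principle gives $\|R\|\le e^{-g_\Omega}/\epsilon$ and $u\le e^{-2g_\Omega}$.

For $r>1$, let $\Omega_r=\Omega\cup\{g_\Omega\le\log r\}$ and $s=\epsilon\sqrt{r^2-1}$. Outside $\Omega_r$ we have $s\|R\|<1$ and
$$u(z,s)\le\frac{u(z)}{1-s^2\|R\|^2}<1.$$
So $\Lambda_{s,\sigma}(A_N)\subset\Omega_r$. The Bernstein–Walsh inequality gives $\|p\|_{\Omega_r}\le r^k\|p\|_\Omega$.

If $\Omega$ is connected, the maximum principle for the derivative of its exterior conformal map gives $\operatorname{rad}(\Omega_r)\le r\operatorname{rad}(\Omega)$. Theorem 3.1 with $r^2=1+1/k$ now gives the claim, since $r^{k+1}/\sqrt{r^2-1}\le\sqrt{e(k+1)}$.

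In general, for this choice of $r$ and all $k\ge k_0(\Omega)$, the set $\Omega_r$ is regular and $\operatorname{rad}(\Omega_r)\le2\operatorname{rad}(\Omega)$. Smaller degrees are covered by the case $k=k_0$. $\square$

## 6. The convergence rate and independent right-hand sides

### 6.1. The rate

In the Fock model, $K$ and $L^*$ annihilate level zero. By (4.2) and (4.3),
$$\langle R(z,T^-)\mathbf 1,R(z',T^-)\mathbf 1\rangle=\frac1{\sigma^2}\,\frac{\kappa(z,z')}{1-\kappa(z,z')}.\tag{6.1}$$
A formula of this kind was derived diagrammatically in [1].

*Proof of Theorem 3.3.* If $\zeta\in\Gamma\setminus\Lambda_*$, then $u(\zeta)=1$. So (6.1) blows up as $z=z'\to\zeta$ within $D$, and $\zeta\in\operatorname{spec}(T^-)$.

By (4.3), the compression of $p(T^-)$ to level zero is $p(a)$ acting on $L^2(\tau)$. In the strong case this representation is faithful, so $\|p\|_{\Lambda_*}\le\|p(T^-)\|$. Under either hypothesis, therefore,
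$$\|p\|_\Sigma=\|p\|_\Gamma\le\|p(T^-)\|.\tag{6.2}$$

On the other hand, $\operatorname{spec}(T^+)\subset\Sigma$ gives $\lim_n\|p(T^+)^n\|^{1/n}\le\|p\|_\Sigma$ for each polynomial $p$. Hence $\limsup_k\Phi_k(T^+)^{1/k}\le\rho$. Lemma 4.1 completes the proof. $\square$

### 6.2. Conformal coordinates

From here through Section 7 we assume the hypotheses of Theorem 3.4. Let $\psi$ map $\{|w|>1\}$ conformally onto $D$, with $\psi(\infty)=\infty$. Let $\psi(w_0)=0$, so that $\rho=1/|w_0|$. We regard $R,L,K,\kappa,u,v$ as functions of $w$. Both $\psi$ and $R$ extend analytically across the unit circle, and $\psi'\ne0$ there.

On the circle $u=1$. The maximum principle and the Cauchy–Schwarz inequality give
$$u(w)\le|w|^{-2},\qquad|\kappa(w,w')|\le|ww'|^{-1}\qquad(|w|,|w'|\ge1).$$
For $|w|=1$ put $\beta(w):=-w\,\partial_1\kappa(w,w)$, where $\partial_1$ is the derivative in the first argument. This number is real because $u$ is constant on the circle. The radial derivative of $u$ is $-2\beta$, so $\beta\ge1$. Since $|\nabla g|=1/|\psi'|$ and $|\nabla u|=2\beta/|\psi'|\neq0$,
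$$V=\frac{|\psi'|}{\sigma\sqrt\beta},\qquad W=\frac{v\,|\psi'|}{\beta^{3/2}}.\tag{6.3}$$

Suppose that $|\kappa(w,w')|=1$ for two points of the circle. Equality in Cauchy–Schwarz gives $R(w)=\kappa R(w')$ in $L^2(\tau)$, and hence $\psi(w')-a=\kappa\,(\psi(w)-a)$ there. We draw two conclusions.

* **(K1)** $\kappa(w,w')=1$ only if $w=w'$.
* **(K2)** Either $|\kappa(w,w')|<1$ whenever $w\ne w'$, or $a$ equals a scalar $\lambda$ in $L^2(\tau)$. In the second case $u=\sigma^2/|z-\lambda|^2$, so $\Gamma$ is a circle and $\beta\equiv1$.

### 6.3. Proof of Theorem 3.4(a)

Write $T=T^-$. If $p$ has degree $n$, then $p(T)\mathbf 1$ has a nonzero component in level $n$. So the Gram matrix of $\mathbf 1,T\mathbf 1,\dots,T^k\mathbf 1$ is positive definite. By (F2) and concentration on the sphere, it is the almost sure limit of the Gram matrices of $b_N,\dots,M_N^kb_N$. Thus
$$\|r_N^{(k)}\|\to\min_{p\in\mathcal P_k}\|p(T)\mathbf 1\|.$$

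We will write this quadratic form as a Toeplitz form plus a compact one, following an idea of Alpay, Putinar and Vinnikov [2]. Let $H(w)=\sum_{j=0}^kh_jw^j$ be the polynomial part of $\psi'(w)p(\psi(w))$. The map $p\mapsto H$ is triangular and invertible. By Cauchy's formula and (6.1),
$$\sigma^2\|p(T)\mathbf 1\|^2=\sum_{i,j}\mathsf K_{ij}h_i\bar h_j,\qquad\text{where}\quad\sum_{i,j\ge0}\mathsf K_{ij}w^{-i}\bar w'^{-j}=\frac{w\bar w'\kappa}{1-\kappa}.$$

Consider $E:=(w\bar w'-1)\kappa/(1-\kappa)$ as a function of $(1/w,1/\bar w')$. By (K1), the only zeros of its denominator in the closed bidisk are at $w=w'$, $|w|=1$. Near such a point, $1-\kappa$ vanishes on the complex curve $w\bar w'=1$, by analytic continuation from the circle. The quotient $(1-\kappa)/(w\bar w'-1)$ is therefore analytic there, and it takes the value $\beta\ne0$ at the point.

So $E$ is analytic near the closed bidisk, and $E(w,w)=1/\beta(w)$ on the circle. Its coefficients $E_{ij}$ decay exponentially, and $\mathsf K_{ij}=\sum_{l=0}^{\min(i,j)}E_{i-l,j-l}$. Consequently
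$$\mathsf K=\mathsf T+\mathsf C,$$
where $\mathsf T$ is the Toeplitz matrix of the form $\int|H|^2\beta^{-1}dm$, and $\mathsf C_{ij}=O(\vartheta^{i+j})$ for some $\vartheta<1$.

We claim that $\mathsf K$ is bounded below on $\ell^2$. It is positive semidefinite and a compact perturbation of an invertible operator, so it suffices to exclude a nonzero null vector $(h_j)$ of the form. The symbol $1/\beta$ is positive and analytic. Hence $\mathsf T^{-1}$ is a product of two triangular Toeplitz matrices with exponentially decaying entries, and any null vector decays exponentially.

Let $H_n$ be the truncations of such a vector, and let $p_n$ be the corresponding polynomials. For $r>1$ close to $1$, the operators
$$p_n(T)=\frac1{2\pi i}\oint_{|w|=r}H_n(w)R(\psi(w),T)\,dw$$
converge in norm. The limit annihilates $\mathbf 1$, so it is zero by (F1). By (6.2), $\|p_n\|_\Gamma\to0$, which forces every $h_j$ to vanish. This proves the claim.

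For large $r$ we have $p(0)=\frac1{2\pi i}\oint_{|w|=r}H(w)\,dw/\psi(w)$. Shrink the contour to the unit circle and write $H=w^kQ$. Then
$$w_0^{-k}p(0)=Q(w_0)/\psi'(w_0)+O(\rho^k\|Q\|_{L^2}).$$
Passing from $H$ to $Q$ reverses the order of the coefficients. The reversed finite sections of $\mathsf K$, extended by the identity, are uniformly bounded above and below. They converge strongly to the Toeplitz operator of the form $\int|Q|^2\beta^{-1}dm$, so their inverses also converge strongly.

The minimum of a positive form with operator $B$, subject to $\langle\cdot,\eta\rangle=1$, is $1/\langle B^{-1}\eta,\eta\rangle$. It follows that
$$\sigma^2\rho^{-2k}\min_{p\in\mathcal P_k}\|p(T)\mathbf 1\|^2\to\min\Big\{\int\frac{|Q|^2}\beta\,dm:\ Q\in H^2(|w|>1),\ Q(w_0)=\psi'(w_0)\Big\}.$$
By Szegő's formula [23], the right side equals $(1-\rho^2)|\psi'(w_0)|^2\mathcal G(1/\beta)$. Since $|\psi'(w_0)|=\mathcal G(|\psi'|)$, the result follows from (6.3). $\square$

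## 7. Worst-case right-hand sides

The weight $W$ is positive and real analytic. So there is a function $F$, analytic and zero-free near $\{|w|\ge1\}\cup\{\infty\}$, with $|F|=1/W$ on the circle. It satisfies $|F(w_0)|=1/\mathcal G(W)$.

### 7.1. The upper bound

Here $T=T^+$. Let $p_k$ be the polynomial part, in the variable $z$, of $w^kF(w)$. It has degree $k$, and Cauchy's formula on $\Gamma$ gives $p_k(0)=w_0^kF(w_0)+O(1)$. We show that
$$\|p_k(T)\|\le(1+o(1))\sqrt{ek}.\tag{7.1}$$

Put $r=e^{1/(2k)}$. For an arc $I$ of angles define
$$B_I:=\int_Iw^{k+1}F(w)\psi'(w)R(\psi(w),T)\,dm,\qquad w=re^{i\theta}.$$
The integral over the full circle is $p_k(T)$.

On this circle, $u(w,s)=1-\beta/k+s^2v^2+O(k^{-2}+s^4)$. So Lemma 5.1 applies with $s=(1-o(1))\sqrt{\beta/k}\,/v$. Using (6.3), we get for unit vectors $x,y$
$$|\langle B_Ix,y\rangle|\le(1+o(1))\sqrt{ek}\int_I\beta(e^{i\theta})\,h(re^{i\theta})\,dm.\tag{7.2}$$
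If $\beta\equiv1$, this proves (7.1), because $h$ has mean $1$. By (K2), we may now assume that $|\kappa|<1$ at distinct points of the unit circle.

*Short arcs.* Let $\eta>0$ be small, $|I|\le\eta^2$ and $\theta_0\in I$. Put $w_1=re^{\eta+i\theta_0}$. The Poisson kernel of $\{|w|>r\}$ at $w_1$ equals $(2/\eta)(1+O(\eta))$ on $I$. For large $k$,
$$h(w_1)\le\frac2{1-\sqrt{u(w_1)}}=\frac{2(1+O(\eta))}{\eta\,\beta(e^{i\theta_0})}.$$
As $h$ is positive and harmonic, it follows that $\int_I\beta h\,dm\le1+O(\eta)$. By (7.2),
$$\|B_I\|\le(1+O(\eta)+o(1))\sqrt{ek}.\tag{7.3}$$

*Separated arcs.* We claim that for fixed disjoint closed arcs $I,I'$,
$$\|B_I^*B_{I'}\|+\|B_IB_{I'}^*\|=o(k).\tag{7.4}$$
Let $J=\lceil\log^2k\rceil$. By (4.3),
$$R(z,T)=\sum_{j<J}L^jR(1-K)^{-1}+L^JR(z,T).$$

Write $(1-K)^{-1}=\sum_{n\ge0}C_nw^{-n}$. The function $(1+K)(1-K)^{-1}$ has positive real part and equals $1$ at infinity. So Carathéodory's coefficient bound gives $\|C_n\|\le1$. The $\theta$-derivative of $F\psi'L^jR$ is $O(j+1)$. After an integration by parts, the $j$th term therefore contributes to $B_I$ at most
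$$O(j+1)\sum_{n\ge0}\frac{r^{k+1-n}}{1+|k+1-n|}=O((j+1)\log k).$$
Thus $B_I=B_I'+O(\log^5k)$, where $B_I'$ is defined like $B_I$ with $L^JR(z,T)$ in place of $R(z,T)$.

On the contour, $\|R(z,T)\|=O(k^2)$. Between the two arcs, $|\kappa|\le\vartheta<1$ for large $k$. By (4.2), $\|B_I'^*B_{I'}'\|=O(k^4\vartheta^J)\to0$. Since $\|B_I\|=O(\sqrt k)$ by (7.2), this bounds the first term in (7.4). The second is bounded in the same way, using
$$R(z,T)=\sum_{j<J}(1-L)^{-1}RK^j+R(z,T)K^J.$$

*Summing the arcs.* Take a fixed finite family of disjoint closed arcs. By (7.4), the classes $[B_I/\sqrt k]$, with sequences now indexed by $k$, are mutually orthogonal elements of a $C^*$-algebra. Hence
$$\Big\|\sum_IB_I\Big\|\le\max_I\|B_I\|+o(\sqrt k).$$

Divide the circle into $dn$ equal arcs, where $d\ge2$ and $2\pi/n\le\eta^2$. Deleting the arcs in one residue class modulo $d$ leaves $n$ separated arcs, each satisfying (7.3). The $d$ operators obtained from the $d$ residue classes add up to $(d-1)p_k(T)$. So
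$$\|p_k(T)\|\le\frac d{d-1}(1+O(\eta)+o(1))\sqrt{ek}.$$
Let $k\to\infty$, and then $d\to\infty$ and $\eta\to0$. This proves (7.1). Dividing by $|p_k(0)|$ gives
$$\Phi_k(T^+)\le(1+o(1))\sqrt{ek}\,\mathcal G(W)\rho^k.\tag{7.5}$$

### 7.2. A circular operator at every boundary point

For the lower bound, let $T=T^-$. Let $\mathcal F$ be the Fock space for the algebra $\mathbb C$. Denote its vacuum by $e_0$, its creation operators by $l_1,l_2$, and its circular element by $c_0=l_1+l_2^*$. The next identity shows that each point of $\Gamma$ gives an exact compression of the resolvent of $T$ to that of $c_0$.

**Lemma 7.1.** *Let $\zeta\in\Gamma$, $R_0=R(\zeta,a)$ and $v_0=v(\zeta)$. There are isometries $U,U':\mathcal F\to\mathcal H$ such that, for $z\in D$,*
$$U'^*R(z,T)U=\nu(z)\big(1-\kappa(z,\zeta)c_0\big)^{-1},\qquad\nu(z):=\frac{\sigma^2}{v_0}\tau\big(R(z,a)R_0^*R_0R_0^*\big).$$
*Moreover, $\nu(\zeta)=v_0$.*

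*Proof.* Put $L_0=L(\zeta)$ and $K_0=K(\zeta)$. By (4.1), the four operators $L_0$, $K_0^*$, $R_0^*L_0/v_0$ and $R_0K_0^*/v_0$ are isometries. Define $U$ and $U'$ on the basis of words by induction on length:
$$\begin{aligned}Ue_0&=\sigma R_0^*R_0\mathbf 1/v_0,&Ul_1&=R_0^*L_0U'/v_0,&Ul_2&=K_0^*U,\\U'e_0&=\sigma R_0\mathbf 1,&U'l_1&=L_0U',&U'l_2&=R_0K_0^*U/v_0.\end{aligned}$$
Both maps send $e_0$ to a unit vector in level zero. For $i=1,2$, both send words beginning with $l_i$ into the closed span of $\mathcal A\ell_i\mathcal H$. These three subspaces are mutually orthogonal and $\mathcal A$-invariant. Induction on length now shows that $U$ and $U'$ are isometries.

It also follows that $U'^*R(z,a)U$ is block diagonal for the decomposition $\mathcal F=\mathbb Ce_0\oplus l_1\mathcal F\oplus l_2\mathcal F$. The first two blocks equal the scalar $\sigma^2\tau(R_0^*RR_0^*R_0)/v_0$. The third equals $\sigma^2\tau(R_0R_0^*RR_0^*)/v_0$. By traciality, all three equal $\nu(z)$.

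With $\kappa=\kappa(z,\zeta)$, (4.2) gives $K(z)U=\kappa Ul_2^*$ and $U'^*L(z)=\kappa l_1U'^*$. By (4.3), the compression is therefore $\nu\,(1-\kappa l_1)^{-1}(1-\kappa l_2^*)^{-1}$. This equals $\nu\,(1-\kappa c_0)^{-1}$, because $l_2^*l_1=0$. $\square$

Unlike $T$, the operator $c_0$ is unitarily equivalent to all of its rotations $e^{i\theta}c_0$. We need one more property of it, proved in Section 8.2.

**Lemma 7.2.** *As $n\to\infty$, uniformly over polynomials $Q$ of degree at most $n^{0.95}$,*
$$\|c_0^nQ(c_0)\|\ge(1-o(1))\sqrt{en}\,\max_{|w|=1}|Q(w)|.$$

### 7.3. The lower bound

Let $p\in\mathcal P_k$, and expand $p(\psi(w))=\sum_{j\le k}a_jw^j$. By (6.2), $|a_j|\le\|p\|_\Gamma\le\|p(T)\|$.

Fix a smooth function $\chi$, supported in $(-1,1)$, that is the Fourier transform of a probability measure. Put $\Delta=k^{0.9}$ and
$$q(w):=\sum_{j\le k}a_j\,\chi\Big(\frac{j-k}\Delta\Big)w^{j-k}.$$
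We will show that, uniformly in $p$ and on the unit circle,
$$\sqrt{ek}\;W\,|q|\le(1+o(1))\|p(T)\|.\tag{7.6}$$

Fix $\zeta=\psi(e^{i\theta_0})$. Abbreviate $\beta=\beta(e^{i\theta_0})$ and $\kappa=\kappa(\cdot,\zeta)$. Lemma 7.1 gives
$$U'^*p(T)U=\sum_{n=0}^kd_nc_0^n,\qquad d_n=\frac1{2\pi i}\oint_\Gamma p\,\nu\,\kappa^n\,dz,$$
where $d_n=0$ for $n>k$.

Put $\chi_n=\chi((\beta n-k)/\Delta)$. Multiplying the coefficients by $\chi_n$ amounts to averaging rotations of $c_0$ with unimodular weights. It therefore does not increase the norm. The surviving indices are within $\Delta$ of $k/\beta$, so Lemma 7.2 yields
$$(1-o(1))\sqrt{ek/\beta}\ \Big|\sum_n\chi_nd_n\Big|\le\|p(T)\|.\tag{7.7}$$

Write $w=e^{i(\theta_0+t)}$, and set
$$S(t)=\sum_n\chi_n\kappa^n,\qquad S_0(t)=\sum_j\chi\Big(\frac{j-k}\Delta\Big)e^{-ijt}.$$
Then
$$\sum_n\chi_nd_n=\int_{-\pi}^\pi p(\psi(w))\,w\psi'(w)\,\nu\,S(t)\frac{dt}{2\pi},\qquad e^{ik\theta_0}q(e^{i\theta_0})=\int_{-\pi}^\pi p(\psi(w))S_0(t)\frac{dt}{2\pi}.$$
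We compare the two kernels on either side of $t_*=k^{-0.89}$.

*The range $t_*\le|t|\le\pi$.* Here $|\kappa|\le1$. By (K1), $\beta\ge1$ and compactness, $|1-\kappa|$ is at least a constant times $|t|$. Summing by parts $d$ times gives $S(t)=O(\Delta(\Delta t_*)^{-d})$. This is $O(1/k)$ for a large fixed $d$. The same bound holds for $S_0$.

*The range $|t|\le t_*$.* Here $\kappa=\exp(-i\beta t+O(t^2))$. Replacing $\kappa^n$ by $e^{-i\beta nt}$ changes $S$ by $O(\Delta kt_*^2)=O(k^{0.12})$. After this replacement, $\beta S$ and $S_0$ are both Riemann sums, with bounded mesh, for
$$\int\chi\Big(\frac{y-k}\Delta\Big)e^{-iyt}\,dy.$$
The integrand has total variation $O(1+\Delta t_*)$. Hence $\beta S-S_0=O(k^{0.12})$, and the integral of its modulus over this range is $O(k^{-0.77})$. Freezing $w\psi'(w)\nu$ at $t=0$ costs a further $O(\Delta t_*^2)=O(k^{-0.88})$ in $L^1$.

All of these estimates are uniform in $\theta_0$. We conclude that
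$$\Big|\sum_n\chi_nd_n\Big|=\frac{v\,|\psi'|}\beta\,|q(e^{i\theta_0})|+O\big(k^{-0.77}\|p(T)\|\big).$$
Together with (7.7) and (6.3), this proves (7.6).

The function $q/F$ is analytic on $|w|\ge1$, including at infinity. By (7.6) and the maximum principle,
$$|q(w_0)|\le(1+o(1))\frac{\|p(T)\|}{\sqrt{ek}\,\mathcal G(W)}.$$
Since $p(0)=1$ and $\chi(t)=1+O(|t|)$, we also have
$$|w_0^{-k}-q(w_0)|\le\|p(T)\|\sum_{l\ge0}|1-\chi(-l/\Delta)|\,\rho^l=O(\|p(T)\|/\Delta).$$
Therefore $\Phi_k(T^-)\ge(1-o(1))\sqrt{ek}\,\mathcal G(W)\rho^k$. Combining this with (7.5) and Lemma 4.1 proves Theorem 3.4(b). $\square$

## 8. Deferred proofs

### 8.1. Proof of Lemma 4.1

The upper bounds follow by applying (F3), or (F4), to each fixed $p\in\mathcal P_k$. For the lower bound we use convexity of a set of Gram matrices. The link between such convexity and ideal GMRES goes back to [10].

Let $T=T^-$. Let $\mathcal C$ be the closed convex hull of the Gram matrices of $(x,Tx,\dots,T^kx)$, over all unit vectors $x$. This set is compact. Each $Z\in\mathcal C$ defines a quadratic form $Z[p]$, and $\|p(T)\|^2=\max_{Z\in\mathcal C}Z[p]$. The minimax theorem gives $Z_*\in\mathcal C$ with $Z_*[p]\ge\Phi_k(T)^2$ for all $p\in\mathcal P_k$.

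The Gram matrix $Z_0$ for $x=\mathbf 1$ is positive definite, since $p(T)\mathbf 1$ has a nonzero component in level $\deg p$. Fix $\delta\in(0,1)$. All Hermitian matrices in some neighborhood $\mathcal N$ of $(1-\delta)Z_*+\delta Z_0$ dominate $(1-\delta)Z_*$ and have first entry at most $1+\delta$. By cyclicity of $\mathbf 1$, the neighborhood $\mathcal N$ contains a finite sum of Gram matrices of vectors $x_i=q_i(a,c)\mathbf 1$, where the $q_i$ are $*$-polynomials.

Let $b=\sum_iq_i(A_N,G_N)\xi_i$, where the $\xi_i$ are independent centered Gaussian vectors with covariance $I/N$. Condition on the sequence $G_N$. By (F2), the mean of the Gram matrix of $(b,M_Nb,\dots,M_N^kb)$ tends to that finite sum. Its entries have variance $O(1/N)$. So for all large $N$, some choice of $b$ has its Gram matrix in $\mathcal N$, and
$$\phi_k(M_N)^2\ge\frac{1-\delta}{1+\delta}\,\Phi_k(T)^2.$$
Let $\delta\to0$. $\square$

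### 8.2. Proof of Lemma 7.2

Put $d=\lfloor n^{0.95}\rfloor$, $E(w)=(d+1)^{-1}\sum_{j=0}^dw^j$ and $B=c_0^nE(c_0)$. We first prove the bound for $Q=E$.

The trace of a word in $c_0$ and $c_0^*$ is the number of its noncrossing pairings that match $c_0$ with $c_0^*$. For the word $(c_0^sc_0^{*s})^t$ this is the Fuss–Catalan number [18, 19]
$$\frac1{st+1}\binom{(s+1)t}{t}\ge\frac{(es)^t}{e\sqrt t\,(st+1)}.$$

Take $t=\lceil\log^2n\rceil$ and $s=n-4td\sim n$. The trace of $(BB^*)^t$ is an average over words with $2t$ alternating blocks, of lengths $n+\delta_i$ with $0\le\delta_i\le d$. By Cauchy–Schwarz, a fraction at least $1/(td+1)$ of these words satisfy $\sum_i(-1)^i\delta_i=0$.

For such a word, set $f_0=0$ and $f_i=\delta_i-f_{i-1}$. Then $f_{2t}=0$ and $|f_i|\le td$. Place the word on a circle. At the $i$th junction between blocks, pair the nearest $2td+f_i$ letters on each side in nested fashion. Exactly $s$ letters remain in each block, and every admissible pairing of them completes the pairing. Thus
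$$\|B\|^{2t}\ge\frac{(es)^t}{(td+1)\,e\sqrt t\,(st+1)},\qquad\text{so}\qquad\|B\|\ge(1-o(1))\sqrt{en}.$$

Choose unit vectors $x,y$ with $\langle Bx,y\rangle\ge(1-o(1))\sqrt{en}$. On the circle $w=re^{i\theta}$, with $r=e^{1/(2n)}$, define the complex measure
$$d\mu=(en)^{-1/2}\,w^{n+1}\langle R(w,c_0)x,y\rangle\,dm.$$
Lemma 5.1, applied with $a=0$, $\sigma=1$ and the parameter $\sqrt{r^2-1}$, shows that $\mu$ has total variation at most $1+o(1)$. By Cauchy's formula, $\int E\,d\mu\ge1-o(1)$.

On this circle $|E|\le1+o(1)$. For each fixed $\delta>0$, $|E|$ is eventually bounded by a constant less than $1$ on $\delta/d\le|\theta|\le\pi$. Therefore $|\mu|$ gives that set mass $o(1)$.

Now let $\deg Q\le d$. After rotating and scaling, we may assume that $Q(1)=\max_{|w|=1}|Q|=1$. Bernstein's inequalities give $Q-E=O(1)$ on the whole circle $|w|=r$, and $Q-E=O(\delta)+o(1)$ where $|\theta|\le\delta/d$. Hence
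$$\frac{\|c_0^nQ(c_0)\|}{\sqrt{en}}\ge\Big|\int Q\,d\mu\Big|\ge1-O(\delta)-o(1),$$
uniformly in $Q$. Let $\delta\to0$. $\square$

## References

1. Y. Ahmadian, F. Fumarola, K. D. Miller, *Properties of networks with partially structured and partially random connectivity*, Phys. Rev. E 91 (2015).
2. D. Alpay, M. Putinar, V. Vinnikov, *A Hilbert space approach to bounded analytic extension in the ball*, Commun. Pure Appl. Anal. 2 (2003).
3. G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.
4. J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, Comm. Pure Appl. Math. 74 (2021).
5. C. Bordenave, M. Capitaine, *Outlier eigenvalues for deformed i.i.d. random matrices*, Comm. Pure Appl. Math. 69 (2016).
6. T. Chen, A. Greenbaum, T. Trogdon, *GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices*, arXiv:2303.02042.
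7. B. Collins, P. Gawron, A. Litvak, K. Życzkowski, *Numerical range for random matrices*, J. Math. Anal. Appl. 418 (2014).
8. B. Collins, A. Guionnet, F. Parraud, *On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices*, Camb. J. Math. 10 (2022).
9. T. Driscoll, K.-C. Toh, L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev. 40 (1998).
10. V. Faber, W. Joubert, E. Knill, T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl. 17 (1996).
11. A. Greenbaum, V. Pták, Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl. 17 (1996).
12. A. Greenbaum, L. N. Trefethen, *Do the pseudospectra of a matrix determine its behavior?*, technical report, Cornell University, 1993.
13. U. Haagerup, T. Kemp, R. Speicher, *Resolvents of R-diagonal operators*, Trans. Amer. Math. Soc. 362 (2010).
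14. T. Kemp, R. Speicher, *Strong Haagerup inequalities for free R-diagonal elements*, J. Funct. Anal. 251 (2007).
15. F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math. 121 (1999).
16. E. Lorist, F. Schwenninger, *A solution to Crouzeix's conjecture*, arXiv:2608.03841.
17. C. Male, *The norm of polynomials in large random and deterministic matrices*, Probab. Theory Related Fields 154 (2012).
18. A. Nica, R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.
19. F. Oravecz, *On the powers of Voiculescu's circular element*, Studia Math. 145 (2001).
20. R. Shah, N. Srivastava, E. Zeng, *Sparse pseudospectral shattering*, arXiv:2411.19926.
21. D. Shlyakhtenko, *Some applications of freeness with amalgamation*, J. Reine Angew. Math. 500 (1998).
22. J. Sifuentes, M. Embree, R. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl. 34 (2013).
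23. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
24. L. N. Trefethen, M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.
25. P. Zhong, *Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra*, arXiv:2108.09844.
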